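# Gaussian Mean Field Variational Inference can Underestimate In-Distribution Predictive Variance, by a Factor of at Most 1 + SNR/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Odgers et al. (2026) proved that in Bayesian Linear Regression, Mean Field Variational Inference (MFVI) overestimates the average predictive variance on the training inputs. We determine how far this extends to a fresh input from the same distribution. There the inequality can reverse. If the signal-to-noise ratio is at most $B$, the exact expected predictive variance is at most $1+B/e$ times that of MFVI, for every dimension, sample size and input distribution, and neither coefficient can be lowered. For $B\ge1$ we find the worst-case factor exactly. It is given by a Poisson inverse moment, and it is also the sharp threshold above which mean field inflation is guaranteed to survive on new data. In the extremal example the best temperature is cold on the training inputs, but about $B/e$ on held-out inputs. The proof also gives the optimal constant in the Mourtada–Rosasco bound for random design regression, and hence the largest possible ratio between a Gaussian process learning curve and its Opper–Vivarelli lower bound.

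## 1 Introduction

Variational inference replaces a posterior by the closest member of a tractable family, measured in reverse KL divergence. With independent Gaussian coordinates, this is known to shrink parameter variances (Margossian and Saul, 2023). Odgers et al. (2026, Theorem 3.7) showed that predictions behave differently. In conjugate linear regression with a spherical prior, the MFVI predictive variance averaged over the training inputs is at least the exact one.

Their theorem concerns the empirical distribution of the inputs. Predictions are usually wanted at new inputs, and their experiments find the same effect on held-out data. In this paper we find the strongest distribution-free version of the theorem for new inputs.

**Illustrative example.** Take unit prior and noise variances, and draw two training inputs and one test input uniformly from the four points $\sqrt{50}\,(\pm1,\pm1)$. The MFVI covariance depends only on squared coordinates, so the MFVI predictive variance is always $100/101$. At a training input the exact variance is $100/101$ or $100/201$, so MFVI overestimates. With probability $1/4$, however, both training inputs are orthogonal to the test input, where the exact variance is then $100$. On average MFVI *underestimates* the test variance, by a factor of about $26$. Our results show that at this signal-to-noise ratio, the worst factor over all problems lies between $37.6$ and $37.8$.

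**A Warm Posterior Effect without distribution shift.** Odgers et al. use their theorem to explain the Cold Posterior Effect (Wenzel et al., 2020). They associate temperatures $T<1$ with in-distribution data and $T>1$ with out-of-distribution data. We show that a well-specified model can need an arbitrarily warm temperature in distribution.

**Contributions.**

- We bound the underestimation at fresh inputs by $1+B/e$, and find the optimal factor $\rho(B)$ for all $B\ge1$. For $B<1$ we determine it only up to an additive $0.04$.
- We show, for $B\ge1$, that overestimation survives at fresh inputs whenever a population inflation factor is at least $\rho(B)$, and that no smaller threshold suffices.
- We construct matching examples and compute their optimal temperatures on training and test inputs.

## 2 Related Work

**Variational inference and temperature.** The closest work is Odgers et al. (2026), whose model we use. Harvey et al. (2026) study how the variational family affects hyperparameter selection. Zhang and Randrianarisoa (2026) analyse tempering in wide linear networks, and Cheng et al. (2026) compare temperature effects across inference methods empirically. We keep the hyperparameters fixed and correct, and study the sampling error in the inputs.

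**Learning curves.** The exact expected predictive variance is the learning curve of a Gaussian process. Replacing the Gram matrix by its mean gives the lower bound of Opper and Vivarelli (1999). Mourtada and Rosasco (2022, Lemma 2) proved that the curve is at most $1+B$ times this bound. The same factor follows from Ferrari-Trecate et al. (1999), and it is the best distribution-free factor we know of. Theorem 3.3 improves it for every $B$ and is optimal for $B\ge1$.

**Sources of our techniques.** Leave-one-out identities like ours appear in Mourtada and Rosasco (2022). Sollich and Halees (2002) derive approximate differential equations in the sample size, where we derive a rigorous differential inequality. They also solve a model in which distinct inputs have uncorrelated outputs. Our example is a rotation of that model, and a higher-rank version of the example of Odgers et al. We use one matrix inequality from Tropp (2012). The constant $1/e$ is familiar from the missing mass problem (Berend and Kontorovich, 2012) and from dimension-dependent bounds for noiseless Kaczmarz iterations (Evron et al., 2025).

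## 3 MFVI can Underestimate Predictive Uncertainty for the Population Distribution

**Problem statement.** Let $y=\theta^\top x+\epsilon$, with $\theta\sim N(0,\alpha^{-1}I_P)$ and $\epsilon\sim N(0,\sigma^2)$. The training inputs $x_1,\dots,x_N$ and the test input $x$ are i.i.d., with $N\ge1$ and $C=\mathbb E[xx^\top]\ne0$. We assume only that the signal-to-noise ratio is bounded:
$$\frac{\|x\|^2}{\alpha\sigma^2}\le B\quad\text{almost surely.}$$
Rescaling does not change ratios of variances, so from now on $\alpha=\sigma=1$.

**The two posteriors.** Let $G=\sum_n x_nx_n^\top$. The exact and MFVI posteriors share a mean $\mu$ and have covariances
$$\Sigma=(I+G)^{-1},\qquad S^*=\operatorname{diag}\big((1+G_{pp})^{-1}\big)$$
(Odgers et al., 2026, Lemmas 3.1 and 3.2). We compare
$$V=\mathbb E[x^\top\Sigma x],\qquad V_{\rm MF}=\mathbb E[x^\top S^*x],$$
where the expectations are over both training and test inputs.

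**The population inflation factor.** Replacing $G$ by its mean $NC$ gives matrices $\bar\Sigma$ and $\bar S$. Define
$$\bar V=\operatorname{Tr}(C\bar\Sigma),\qquad \bar V_{\rm MF}=\operatorname{Tr}(C\bar S),\qquad \kappa=\bar V_{\rm MF}/\bar V .$$
Thus $\kappa$ is the factor by which MFVI would overestimate if the sample and population second moments agreed.

**The Poisson curve.** For $s\ge0$, define
$$f(s)=\mathbb E\,\frac1{1+BK},\quad K\sim\operatorname{Poisson}(s/B),\qquad\qquad \rho(B)=\max_{s\ge0}\,(1+s)f(s).$$
Throughout, $c$ denotes a maximiser. For example, $\rho(1)=\max_s(1+1/s)(1-e^{-s})\approx1.298$.

### 3.1 Theoretical Analysis of Predictions at Fresh Inputs

We first ask how sampling error affects each posterior, and then combine the answers. The remaining proofs are in Appendix A.

**Sampling error does not lower the MFVI variance.** The second inequality below is the theorem of Odgers et al., applied to the mean Gram matrix.

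**Lemma 3.1.** $V_{\rm MF}\ge\bar V_{\rm MF}\ge\bar V$. In particular, $\kappa\ge1$.

**The Poisson constant is almost linear in the signal-to-noise ratio.**

**Lemma 3.2.** The maximiser $c$ exists, $1\le c\le1+B$ and $c>B$. Moreover
$$\rho(B)=1+\frac{Bc}{(1+c)^2-Bc},\qquad \max\Big\{1+\frac B4,\ 0.85+\frac Be\Big\}\le\rho(B)\le1+\frac Be .$$

**Sampling error raises the exact variance by at most the Poisson constant.** Put $\delta(B)=0$ for $B\ge1$, and
$$\delta(B)=0.46\,\frac{B(1-B)}{4-B}<0.04\qquad\text{for }B<1 .$$

**Theorem 3.3.** For every $P$, $N$ and input distribution,
$$V\le\big(\rho(B)+\delta(B)\big)\bar V\le(1+B/e)\,\bar V .$$

The intuition is that information is spread most unevenly when it arrives in lumps of the largest size $B$, along orthogonal directions. Each direction then receives a Poisson number of lumps, and its expected posterior variance is $f$.

The difficulty is that $C$ and $\Sigma$ do not commute, so the matrix Laplace transform method controls $\mathbb E\operatorname{Tr}\Sigma$ but does not directly control $V=\mathbb E\operatorname{Tr}(C\Sigma)$. We apply that method to a fraction $1-B/c$ of the data. We then reveal the rest of the data gradually, while moving the weight in the trace from $I$ to $C$.

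Since $P$ does not enter the constant, the theorem also holds for features in a separable Hilbert space, and so for Gaussian processes with prior variance at most $B\sigma^2$. To see this, project the features onto the first $P$ eigenvectors of $C$ and let $P\to\infty$. The predictive variance is a bounded continuous function of the inner products, so dominated convergence applies.

**MFVI underestimates by at most the Poisson constant, and this is sharp.** We can now state our main result.

**Theorem 3.4.** For every $B>0$, every $P$ and $N$, and every input distribution,
$$V\le\frac{\rho(B)+\delta(B)}{\kappa}\,V_{\rm MF}\le\Big(1+\frac Be\Big)V_{\rm MF}.$$
For $B\ge1$:

1. The supremum of $V/V_{\rm MF}$ over all such problems equals $\rho(B)$.
2. If $\kappa\ge\rho(B)$ then $V_{\rm MF}\ge V$. For every $\kappa_0<\rho(B)$, some problem has $\kappa>\kappa_0$ and $V_{\rm MF}<V$.

For $B<1$, the supremum lies in $[\rho(B),\rho(B)+\delta(B)]$.

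The upper bounds combine Lemma 3.1 with Theorem 3.3, and the lower bounds come from Proposition 5.1. Since $\rho(B)\to1$ as $B\to0$ and $\rho(B)/B\to1/e$ as $B\to\infty$, any affine bound valid for all $B$ is at least $1+B/e$.

## 4 Warm MFVI posteriors restore overestimation

**A universal temperature.** The MFVI approximation to the posterior at temperature $T$ is $N(\mu,TS^*)$ (Odgers et al., 2026, Section 4). Its expected predictive variance is $TV_{\rm MF}$, so Theorem 3.4 has the following consequence.

**Corollary 4.1.** Let $B\ge1$. The inequality $TV_{\rm MF}\ge V$ holds for all problems with signal-to-noise ratio at most $B$ if and only if $T\ge\rho(B)$.

**Two competing effects.** For $B\ge1$, the temperature that matches the two expected variances is at most $\rho(B)/\kappa$. Correlations between features increase $\kappa$ and favour cooling. Uneven coverage of the input space by the sample favours warming, by a factor of at most $\rho(B)$. This second effect cannot be seen in the variances at the training inputs.

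## 5 Pathological example: Hadamard Regression

Let $P$ be a power of two, and let $h_1,\dots,h_r\in\{\pm1\}^P$ be distinct rows of a Hadamard matrix. Draw each input uniformly from the $2r$ points $\pm\sqrt{B/P}\,h_j$. The features have mean zero and equal variances, and they are uncorrelated when $r=P$.

**Proposition 5.1.** Fix $B>0$ and $\lambda\in(0,1]$. Let $P\to\infty$ with $r/P\to\lambda$ and $NB/r\to c$. Then
$$\frac V{\bar V}\to\rho(B),\qquad \kappa\to\frac{1+c}{1+\lambda c},\qquad \frac V{V_{\rm MF}}\to\frac{1+\lambda c}{1+c}\,\rho(B).$$

The choice $\lambda=1$ attains $\rho(B)$ in the limit. As $\lambda$ varies, the limit of $\kappa$ covers $[1,1+c)$. This interval contains $[1,\rho(B)]$ because $f(c)<1$. All the lower bounds in Theorem 3.4 follow.

The effect also appears in the expected negative log-likelihood (NLL). Let $T_{\rm test}$ minimise it at a fresh input, and let $T_{\rm train}$ minimise it for a new label at a training input.

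**Proposition 5.2.** In the limit of Proposition 5.1,
$$T_{\rm test}\to(1+\lambda c)f(c),\qquad T_{\rm train}\to(1+\lambda c)\frac{1-f(c)}c .$$
As $B\to\infty$, these limits are asymptotic to $\lambda B/e$ and $\lambda(1-1/e)$. Relative to $T_{\rm test}$, every $T\le1$ then loses at least $(1+o(1))\frac{\lambda B}{2e(1+\lambda)}$ nats per test point.

So even when the data span a small fixed fraction of the dimensions, the best test temperature is warm once the noise is low enough.

## 6 Conclusion

The overestimation theorem of Odgers et al. extends to fresh inputs only after losing a factor of about $1+B/e$, and a simple example shows that this loss is unavoidable. For $B\ge1$ we identified the factor exactly. We expect $\rho(B)$ to be optimal for $B<1$ as well, but have not proved this. Our results concern expected variances in the worst case. They are consistent with the cold temperatures observed on held-out data, and Theorem 3.4 gives a condition under which the variance-matching temperature must be at most one.

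## A Proofs of results

### A.1 Sampling error does not lower the MFVI variance

*Proof of Lemma 3.1.* By independence and Jensen's inequality,
$$V_{\rm MF}=\sum_pC_{pp}\,\mathbb E\frac1{1+G_{pp}}\ge\sum_p\frac{C_{pp}}{1+NC_{pp}}=\bar V_{\rm MF}.$$
Next, $N\bar V_{\rm MF}=P-\operatorname{Tr}\bar S$ and $N\bar V=P-\operatorname{Tr}\bar\Sigma$. Every positive definite matrix $Q$ satisfies $(Q^{-1})_{pp}\ge1/Q_{pp}$, so $\operatorname{Tr}\bar\Sigma\ge\operatorname{Tr}\bar S$. ∎

### A.2 The Poisson constant

Let $\Theta$ be a standard exponential variable and $Z=(1-e^{-B\Theta})/B\in(0,1/B)$. The identity $1/(1+u)=\mathbb Ee^{-u\Theta}$ and the Poisson generating function give $f(s)=\mathbb Ee^{-sZ}$. Define
$$m_j(s)=\mathbb E[Z^je^{-sZ}],\qquad \psi(s)=s\,m_1(s)=-sf'(s).$$
Then $m_0=f$, $m_j'=-m_{j+1}$ and $\psi\le1/e$.

Standard Poisson identities give
$$Bf'=\mathbb E\frac1{1+B+BK}-f,\qquad s\,\mathbb E\frac1{1+B+BK}=\mathbb E\frac{BK}{1+BK}=1-f.\tag{1}$$
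Hence
$$(1+s)f(s)=1+B\psi(s).\tag{2}$$
Differentiating (2) once and twice gives
$$Bs\,m_2=(1+s+B)m_1-m_0,\qquad Bs\,m_3=(1+s+2B)m_2-2m_1.\tag{3}$$

*Proof of Lemma 3.2.* The function $\psi$ is positive on $(0,\infty)$ and tends to zero at both ends by dominated convergence. So it has a maximiser $c$, and (2) gives $\rho=1+B\psi(c)\le1+B/e$.

Evaluate all moments at $c$. From $\psi'(c)=0$ we get $m_1=cm_2$, and since $Bm_2<m_1$ this gives $c>B$. Equations (3) become
$$m_0=(1+c)m_1,\qquad Bc\,m_3=(1+2B-c)m_2 .$$
The condition $\psi''(c)\le0$ gives $cm_3\le2m_2$, and $m_2^2\le m_1m_3$ gives $cm_3\ge m_2$. Therefore $B\le1+2B-c\le2B$, that is, $1\le c\le1+B$.

Substituting $m_0=(1+c)m_1$ in (2) gives $\psi(c)=c/((1+c)^2-Bc)$. This is at least $1/4$, because $(c-1)^2\le Bc$.

Finally, take $s=B$ in the definition of $\rho$, and use $(1+B)/(1+Bk)\ge1/k$ for $k\ge1$:
$$\rho\ge\frac1e\Big(1+B+\sum_{k\ge1}\frac1{k\,k!}\Big)\ge0.85+\frac Be .\qquad∎$$

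### A.3 Sampling error raises the exact variance by at most the Poisson constant

Both $V$ and $\bar V$ are invariant under rotations, so we may take $NC=\operatorname{diag}(\gamma_i)$, with $0\le\gamma_i\le NB$. Then
$$NV=\sum_i\gamma_i\,\mathbb E\Sigma_{ii},\qquad N\bar V=\sum_i\frac{\gamma_i}{1+\gamma_i}.\tag{4}$$

**Small samples.** This case follows from the bound of Ferrari-Trecate et al. (1999), which we rederive.

**Lemma A.1.** If $NB\le1+B$, then $V\le(1+B/4)\bar V$.

*Proof.* For $u\ge0$ and real $a$ we have $1/(1+u)\le(1-au)^2+a^2u$, so $\Sigma\preceq(I-aG)^2+a^2G$. Also $\mathbb EG^2\preceq BNC+N(N-1)C^2$. With $B_i=B-\gamma_i/N$, it follows that
$$\mathbb E\Sigma_{ii}\le1-2a\gamma_i+a^2\gamma_i(1+\gamma_i+B_i).$$
The choice $a=1/(1+\gamma_i+B_i)$ gives
$$(1+\gamma_i)\,\mathbb E\Sigma_{ii}\le1+\frac{\gamma_iB_i}{1+\gamma_i+B_i}\le1+\frac{NB^2/4}{1+B}\le1+\frac B4 .$$
Now apply (4). ∎

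**Revealing the data gradually.** Write $g_i=\gamma_i/c$ and $b=c-B\in(0,1]$. For $s\in[0,c]$, let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(s/c)$ variables, independent of the inputs. Define
$$G_s=\sum_n\xi_nx_nx_n^\top,\qquad \phi_i(s)=\mathbb E\big[(I+G_s)^{-1}\big]_{ii},\qquad \varepsilon_i(s)=(1+g_is)\phi_i(s)-1 .$$
Each $\phi_i$ is a polynomial in $s$, and $\phi_i(c)=\mathbb E\Sigma_{ii}$. Since $\mathbb E(G_s)_{ii}=g_is$, the inequality $(Q^{-1})_{ii}\ge1/Q_{ii}$ and Jensen's inequality give $\varepsilon_i\ge0$.

**Lemma A.2.** $\sum_i\phi_i(s)\le\sum_if(g_is)$.

*Proof.* For independent bounded random symmetric matrices $Y_n$, Tropp (2012, Lemma 3.4) states that
$$\mathbb E\operatorname{Tr}\exp\sum_nY_n\le\operatorname{Tr}\exp\sum_n\log\mathbb Ee^{Y_n}.$$
Take $Y_n=-t\,\xi_nx_nx_n^\top$ with $t>0$, and put $z=(1-e^{-Bt})/B$. Convexity gives $e^{-tu}\le1-zu$ on $[0,B]$, so $0\prec\mathbb Ee^{Y_n}\preceq I-zs\operatorname{diag}(g_i)/N$. Therefore
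$$\mathbb E\operatorname{Tr}e^{-tG_s}\le\operatorname{Tr}\big(\mathbb Ee^{Y_1}\big)^N\le\sum_ie^{-zsg_i}.$$
Integrating against $e^{-t}\,dt$ gives the claim. ∎

For $s\in[b,c]$ and $g\ge0$, define
$$\tau=\frac{s-b}B\in[0,1],\qquad A(s,g)=1+\tau(g-1),\qquad \eta(s,g)=1+\frac{\tau(1+s)(g-1)}{1+gs}.$$
We write $A_i$ and $\eta_i$ for the values at $g=g_i$.

**Lemma A.3.** If $NB\ge c$, then for $s\in[b,c]$,
$$\sum_i\eta_i\varepsilon_i\le-Bs\sum_iA_i\phi_i' .$$

*Proof.* Let $R=(I+\sum_{n<N}\xi_nx_nx_n^\top)^{-1}$. In this proof $x$ denotes $x_N$, and $x_i$ denotes its $i$th coordinate. Put $u=Rx$, $v=x^\top u$, $\nu=Ns/c$ and $p_i=-s\phi_i'$.

By the Sherman–Morrison formula,
$$(I+G_s)^{-1}=R-\xi_N\frac{uu^\top}{1+v}.$$
We differentiate in each of the $N$ Bernoulli parameters, and separately use $I-(I+G_s)^{-1}=(I+G_s)^{-1}G_s$. By exchangeability these give
$$p_i=\nu\,\mathbb E\frac{u_i^2}{1+v}\ge0,\qquad 1-\phi_i=\nu\,\mathbb E\frac{u_ix_i}{1+v}.$$
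The same formula shows that $\mathbb ER_{ii}=\phi_i+p_i/N$. As $x$ is independent of $R$ and $C$ is diagonal, $\nu\,\mathbb E[u_ix_i]=g_is(\phi_i+p_i/N)$. Subtracting the expression for $1-\phi_i$ gives
$$\nu\,\mathbb E\frac{v\,u_ix_i}{1+v}=\varepsilon_i+\frac{g_is}Np_i .$$

For any real numbers $z_i$, the inequality $2vq-v^2\le q^2$ and Cauchy–Schwarz give
$$v\sum_i(2z_i-1)u_ix_i\le\Big(\sum_iz_iu_ix_i\Big)^2\le B\sum_iz_i^2u_i^2 .$$
Multiply by $\nu/(1+v)$ and take expectations:
$$\sum_i(2z_i-1)\varepsilon_i\le B\sum_i\Big[z_i^2+(1-2z_i)\frac{g_is}{NB}\Big]p_i .\tag{5}$$

We choose $z_i=2A_i/(1+A_i)$, so that $z_i^2\le A_i$. If $z_i\ge1/2$, the bracket in (5) is at most $A_i$. Otherwise $A_i<1$, so $g_is/(NB)\le g_i\le A_i$, and the bracket is at most $A_i+z_i(z_i-2A_i)\le A_i$.

Since $\varepsilon_i\ge0$, it remains to show that $\eta_i\le2z_i-1$. The function
$$q\mapsto1+\frac{\tau(g_i-1)}{1+q(g_i-1)}$$
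is nonincreasing on $[0,1)$. It equals $2z_i-1$ at $q=\tau/2$, and $\eta_i$ at $q=s/(1+s)$. The inequality $\tau/2\le s/(1+s)$ holds at $s=b$, and it holds at $s=c$ because $c\ge1$. By concavity it holds in between. ∎

**Reduction to one dimension.** Let $w(s)=(s/c)^{1/B}e^{(s-c)/B}$. Then $w'=w(1+s)/(Bs)$, and so $\partial_s(wA)=w(1+gs)\eta/(Bs)$. For any differentiable $\phi$,
$$\partial_s(wA\phi)=\frac w{Bs}\Big[\eta+\eta\big((1+gs)\phi-1\big)+BsA\phi'\Big].\tag{6}$$
The product $wA$ equals $g$ at $s=c$ and $w(b)$ at $s=b$. Suppose $NB\ge c$. Summing (6) over the $\phi_i$, integrating over $[b,c]$, and applying Lemmas A.3 and A.2, we obtain
$$\sum_ig_i\phi_i(c)\le\sum_iU(g_i),\qquad U(g)=w(b)f(bg)+\int_b^c\frac{w(s)\,\eta(s,g)}{Bs}\,ds .\tag{7}$$

**Lemma A.4.** For all $g\ge0$, $(1+cg)U(g)\le(\rho+\delta)\,g$.

*Proof.* Let $D(g)=(1+cg)U(g)-\rho g$.

*Step 1: three zeros of $D$.* Apply (6) to $\phi(s)=f(gs)$. By (2), $(1+gs)\phi-1=B\psi(gs)=-Bs\phi'$. Also $A-\eta=\tau s(g-1)^2/(1+gs)$. Integrating gives
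$$U(g)=gf(cg)+(g-1)^2\int_b^c\frac{w\,\tau\,\psi(gs)}{1+gs}\,ds .$$
We have $\psi(0)=0$, and $(1+cg)f(cg)$ attains its maximum $\rho$ at $g=1$. Hence $D(0)=D(1)=D'(1)=0$.

*Step 2: removing the double zero.* For $g\ne1$, write
$$[F](g)=\frac{F(g)-F(1)-(g-1)F'(1)}{(g-1)^2}.$$
This operation is linear and vanishes on affine functions. Direct calculation gives $[(1+cg)\eta]=\tau(c-s)/(1+gs)$.

Put $k(a)=e^{-a}(1+(1+c)a)-1$. Then
$$-\big[(1+cg)e^{-ag}\big]=\int_0^ae^{-gt}k'(a-t)\,dt,$$
because both sides vanish at $a=0$ and solve $\partial_a\ell+g\ell=k'(a)$. Using (7) and $f(bg)=\mathbb Ee^{-bZg}$, we find
$$\frac{D(g)}{(g-1)^2}=[D](g)=M(g)-w(b)L(g),$$
where
$$M(g)=\int_b^c\frac{w\,\tau\,(c-s)}{Bs(1+gs)}\,ds,\qquad L(g)=\mathbb E\int_0^{bZ}e^{-gt}k'(bZ-t)\,dt .$$
Since $s\ge b$ in the first integral, $(1+bg)M(g)\le M(0)$. Since $D(0)=0$, we have $M(0)=w(b)L(0)$. Therefore
$$\frac{(1+bg)D(g)}{(g-1)^2}\le-w(b)\big((1+bg)L(g)-L(0)\big).\tag{8}$$

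*Step 3: an integral formula.* As $k(0)=0$, integration by parts gives
$$(1+bg)L(g)-L(0)=g\,\mathbb E\int_0^{bZ}e^{-gt}\,(bk'-k)(bZ-t)\,dt .$$
Because $\Theta$ is memoryless, the law of $Z-z$ given $Z>z$ is that of $(1-Bz)Z$. Substituting $t=bz$ yields
$$(1+bg)L(g)-L(0)=bg\int_0^{1/B}e^{-bgz}\,\mathbb P(Z>z)\,H\big(b(1-Bz)\big)\,dz,\tag{9}$$
where $H(s)=\mathbb E[(bk'-k)(sZ)]$. Expanding, and then using (2),
$$H(s)=1+(bc-1)m_0-(1+b)(1+c)\psi=(s+bc)\,m_0-\big(B+(1+b)(1+c)\big)\psi .$$

*Step 4: the sign of $H$.* Since $Bm_3\le m_2$, the second equation in (3) gives $m_2\le2m_1/(1+2B)$. The first then gives $m_0\ge\big(1+B+\frac s{1+2B}\big)m_1$. Hence
$$\frac{H(s)}{\psi(s)}\ge\Big(1+\frac{bc}s\Big)\Big(1+B+\frac s{1+2B}\Big)-B-(1+b)(1+c).$$
The right side has derivative $\frac1{1+2B}-\frac{bc(1+B)}{s^2}$, which is negative on $(0,b]$. Evaluating it at $s=b$ and using $c=B+b$, we get
$$H(s)\ge\psi(s)\,\frac{B(1+2c)(B-b)}{1+2B}\qquad(0<s\le b).$$
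If $B\ge1$, then $B\ge b$ and so $H\ge0$ on $(0,b]$. Equations (8) and (9) give $D\le0$, which proves the lemma in this case.

*Step 5: the case $B<1$.* Now $H\ge-h$ on $(0,b]$, where
$$h=\psi(c)\,\frac{B(1+2c)\max(b-B,0)}{1+2B}.$$
The weight multiplying $H$ in (9) has total mass $1-f(bg)$, which is at most $bg/(1+bg)$ by Jensen's inequality. Since $b|g-1|\le1+bg$,
$$D(g)\le w(b)\,h\,\frac{bg(g-1)^2}{(1+bg)^2}\le\frac{w(b)\,h}b\,g .$$
By Lemma 3.2, $\psi(c)\le1/(4-B)$, $1+2c\le3+2B$ and $(b-B)/b\le1-B$. Also
$$w(b)=e^{-1}(1-B/c)^{1/B}\le e^{-1-1/c}\le e^{-2}c\le e^{-2}(1+B).$$
Finally, $(1+B)(3+2B)\le\frac{10}3(1+2B)$ on $[0,1]$, by convexity and the values at the endpoints. Combining these bounds,
$$\frac{w(b)\,h}b\le\frac{10}{3e^2}\cdot\frac{B(1-B)}{4-B}\le\delta(B).\qquad∎$$

*Proof of Theorem 3.3.* If $NB\le1+B$, the first inequality follows from Lemma A.1 and $\rho\ge1+B/4$. Otherwise $NB\ge c$, and (4), (7) and Lemma A.4 give
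$$NV=c\sum_ig_i\phi_i(c)\le(\rho+\delta)\sum_i\frac{cg_i}{1+cg_i}=(\rho+\delta)N\bar V .$$
For $B\ge1$, the second inequality is part of Lemma 3.2. For $B<1$,
$$\rho+\delta\le1+B\,\frac{1.46-0.46B}{4-B}\le1+0.365B\le1+\frac Be .\qquad∎$$

### A.4 Pathological example: Hadamard Regression

*Proof of Proposition 5.1.* Every squared coordinate of every input equals $B/P$. So $x^\top S^*x$ is constant, and
$$V_{\rm MF}=\bar V_{\rm MF}=\frac B{1+NB/P}.$$
The matrix $C$ has $r$ nonzero eigenvalues, each equal to $B/r$, so $\bar V=B/(1+NB/r)$.

Let $K$ count the training inputs parallel to $x$. All the others are orthogonal to $x$, so $x^\top\Sigma x=B/(1+BK)$. The count $K$ is Binomial$(N,1/r)$, which converges in law to Poisson$(c/B)$. Thus $V\to Bf(c)=B\rho/(1+c)$, and the three limits follow. ∎

*Proof of Proposition 5.2.* Given the data and $x$, the residual $y-\mu^\top x$ is $N(0,1+x^\top\Sigma x)$. As $x^\top S^*x$ is constant, the expected test NLL is
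$$\frac12\log\big(2\pi(1+TV_{\rm MF})\big)+\frac{1+V}{2(1+TV_{\rm MF})}.$$
This decreases until $T_{\rm test}=V/V_{\rm MF}$ and increases afterwards.

At a training input, $V$ is replaced by $\mathbb E[B/(1+B+BK')]$, with $K'\sim\operatorname{Binomial}(N-1,1/r)$. By (1), this converges to $B(1-f(c))/c$. This gives both limiting temperatures.

As $B\to\infty$, Lemma 3.2 gives $c/B\to1$ and $f(c)=\rho/(1+c)\to1/e$, which yields their asymptotics. The limiting variances satisfy $V\sim B/e$ and $V_{\rm MF}\to1/\lambda$. For large $B$ the best $T\le1$ is therefore $T=1$. Its excess NLL is $\frac12(q-1-\log q)$, where
$$q=\frac{1+V}{1+V_{\rm MF}}\sim\frac{\lambda B}{e(1+\lambda)}.\qquad∎$$
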